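# A STRONGLY CONVERGENT ALGORITHM FOR CONTINUOUS PSEUDOCONTRACTIONS IN BANACH SPACES WITH THE FIXED POINT PROPERTY

Claude

*Autonomous unpublished manuscript*

We construct an explicit algorithm that converges in norm to a fixed point of every continuous pseudocontractive self-mapping of a closed convex set, provided that a fixed point exists and the Banach space has the fixed point property for nonexpansive mappings. No smoothness or strict convexity of the norm is needed. By a 2026 preprint of OpenAI, which we use without reproving it, this covers all reflexive spaces. For nonexpansive mappings the residual after $N$ evaluations is $O(1/N)$. If an ultrapower of the space has the fixed point property, the iterates for such mappings also have uniformly bounded $q$-variation for some finite $q$. Outside superreflexive spaces, no method built from convex combinations has both properties. Finally, no deterministic black-box method solves all solvable fixed point problems on a certain weakly compact convex subset of $L^1$. The same holds in a space isomorphic to $\ell^2$ once an equilibrium constraint is added.

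Keywords: Fixed point, pseudocontractive operators, strong convergence, reflexive space, superreflexive space, equilibrium problem.

MSC2010: 47J25, 47H09, 47H10, 46B08.

## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. An operator $S:C\to C$ is called

- nonexpansive if
$$\|Sx-Sy\|\le\|x-y\|,\quad \forall x,y\in C;$$
- pseudocontractive if
$$\|x-y\|\le\|x-y+t((I-S)x-(I-S)y)\|,\quad \forall x,y\in C,\ t>0.$$

Nonexpansive operators are pseudocontractive. A bounded closed convex set has the *fixed point property* (FPP) if each of its nonexpansive self-mappings has a fixed point. The space $X$ has the FPP if all its nonempty bounded closed convex subsets do.

Our subject is the following problem:
$$\text{from values of } S,\text{ construct a sequence converging in norm to a point of } Fix(S). \tag{1}$$

Even in Hilbert space, averaged iterates and Cesàro means of a nonexpansive mapping may fail to converge in norm ([13, 4]), and Ishikawa's theorem for Lipschitz pseudocontractions ([15]) assumes compactness. There are two standard remedies.

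The first is Halpern's anchoring ([14]). Reich ([25]) and Shioji and Takahashi ([27]) carried it to spaces with a uniformly smooth or uniformly Gâteaux differentiable norm. Morales and Jung ([20]), Chidume and Zegeye ([9]) and Zhou ([32]) treated pseudocontractions, again under smoothness assumptions. The FPP is typically a further hypothesis of these theorems, or follows from the other hypotheses.

The second remedy is the hybrid method, which confines the iterates to shrinking convex sets ([30]). Yu and Liou ([31]) combined it with Ishikawa and subgradient steps. In Hilbert space, their algorithm converges strongly to a fixed point of a Lipschitz pseudocontraction that also belongs to
$$Sol(f,C)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\},$$
where $f$ is a pseudomonotone, jointly weakly continuous bifunction. Matsushita and Takahashi ([19]) gave a hybrid method for nonexpansive mappings in uniformly convex smooth spaces.

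The existence theory reaches much further. Reflexive spaces with normal structure ([16]) and uniformly nonsquare spaces ([12]) have the FPP, and a recent preprint ([22]) establishes it for every reflexive space. In this generality the norm need not be differentiable and $Fix(S)$ need not be convex, so neither remedy applies.

Starting from [31], we ask whether strong convergence needs any geometry beyond what existence needs. For problem (1) the answer is no.

- For a nonexpansive $T$ in any Banach space, Algorithm 3.1 converges strongly to a fixed point from every initial point exactly when every nonempty closed convex invariant set contains a fixed point. This condition is necessary for every method built from convex combinations (Theorem 3.1).
- An explicit version solves (1) for every continuous pseudocontraction with a fixed point in every space with the FPP (Theorem 3.2).
- For nonexpansive $T$ with a fixed point, the residual is $O(1/N)$. If an ultrapower of $X$ has the FPP, the iterates also satisfy a $q$-variation inequality with $q$ depending only on $X$ (Theorem 3.3). This is a nonlinear counterpart of inequalities for martingales ([24]) and linear ergodic averages ([3]).
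- Granting [22], the last two statements hold in all reflexive and all superreflexive spaces, respectively. For methods built from convex combinations they characterize these classes, the first one up to renorming (Theorem 3.4).
- For arbitrary deterministic black-box methods, weak compactness of $C$ cannot replace the FPP, and the equilibrium constraint of [31] cannot be retained in all reflexive spaces (Theorem 3.5).

Only Theorem 3.4 and Corollary 3.1 depend on [22].

From the hybrid method we keep the idea of confining all later iterates to a set. Our sets are balls, and a ball is withdrawn when an iterate leaves it. This bookkeeping is a finite injury argument, as in computability theory ([29]). The use of invariant convex sets goes back to Bruck ([5, 6]), and obtaining uniform bounds from ultraproducts is in the spirit of [2].

## 2. Notations and Lemmas

Let $T:C\to C$ be nonexpansive. We use the following notation.

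- $r(z)=\|z-Tz\|$ is the residual, and $B(y,\rho)$ is a closed ball.
- $\mathcal M_0=\{I\}$ and $\mathcal M_{n+1}=\operatorname{conv}(\mathcal M_n\cup\{TW:W\in\mathcal M_n\})$.
- $H_0=I$ and $H_s=\frac{2}{s+2}I+\frac{s}{s+2}TH_{s-1}\in\mathcal M_s$ are the Halpern mappings, and $R_k=H_{2^k-1}$.
- $X_{\mathcal U}$ is the ultrapower of $X$ along a free ultrafilter $\mathcal U$ on $\mathbb N$. It is reflexive when $X$ is superreflexive.

A sequence $\{\xi_N\}_{N\ge0}$ is a *mean value sequence* from $x^0$ if $\xi_N\in K_N$, where
$$K_0=\{x^0\},\qquad K_N=\operatorname{conv}(K_{N-1}\cup\{Tv_N\})\quad\text{for some } v_N\in K_{N-1}.$$
Thus $N$ counts evaluations. The Mann, Ishikawa and Halpern iterations (the last anchored at $x^0$) give such sequences, however their parameters are chosen.

**Lemma 2.1.** *Each $W\in\mathcal M_n$ is a nonexpansive self-mapping of $C$, and $VW\in\mathcal M_{m+n}$ for $V\in\mathcal M_m$. Moreover,*
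$$\|Wx-z\|\le\|x-z\|+n\,r(z),\quad\forall x,z\in C. \tag{2}$$

*Proof.* All assertions follow by induction. For (2), use convexity of the norm and $\|TWx-z\|\le\|Wx-z\|+r(z)$. □

The next estimate is essentially that of Sabach and Shtern.

**Lemma 2.2** (cf. [26])**.** *For $x\in C$, we have $r(R_kx)\le 4\kappa\,2^{-k}$, where $\kappa=\max_{0\le s<2^k}\|x-TH_sx\|$.*

*Proof.* Put $h_s=H_sx$. Then $\|h_1-h_0\|\le\kappa/3$, and for $s\ge1$,
$$h_{s+1}-h_s=\frac{s}{s+2}(Th_s-Th_{s-1})+\frac{2}{(s+2)(s+3)}(Th_s-x).$$
Since $s(s+3)+(s+2)\le(s+2)^2$, induction gives $\|h_{s+1}-h_s\|\le2\kappa/(s+3)$ for $s<2^k$. Also $\|h_{s+1}-Th_s\|\le2\kappa/(s+3)$. Add these two bounds at $s=2^k-1$. □

The following lemma adapts an argument of Bruck ([6]) from nested retractions to approximately nested mappings.

**Lemma 2.3.** *Let $K$ be a nonempty bounded closed convex set with the FPP. Let $A_1,A_2,\dots$ be nonexpansive self-mappings of $K$ such that*
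$$\lim_{l\to\infty}\sup_{z\in K}\|A_iA_lz-A_lz\|=0\quad\text{for every } i.$$
*Then $\liminf_{l\to\infty}\|A_lp-p\|=0$ for some $p\in K$.*

*Proof.* Choose a subsequence $\{U_n\}$ of $\{A_l\}$ with $\|U_sU_nz-U_nz\|\le1/(n+1)!$ for all $s<n$ and $z\in K$. Put $\beta_s=1/s!-1/(s+1)!$, so that $\sum_{s\ge n}\beta_s=1/n!$. The nonexpansive self-mapping $\sum_{s\ge1}\beta_sU_s$ of $K$ has a fixed point $p$.

For $s<n$ we have $\|U_sp-U_np\|\le\|p-U_np\|+1/(n+1)!$. Hence
$$\|p-U_np\|\le\sum_{s\ne n}\beta_s\|U_sp-U_np\|\le\Big(1-\frac1{n!}\Big)\|p-U_np\|+\frac{1+\operatorname{diam}K}{(n+1)!}.$$
Thus $\|p-U_np\|\le(1+\operatorname{diam}K)/(n+1)$. □

**Lemma 2.4** ([10, 18])**.** *Let $S:C\to C$ be continuous and pseudocontractive. For each $x\in C$ there is a unique $Jx\in C$ with $Jx=\frac12(x+SJx)$. The mapping $J$ is nonexpansive and $Fix(J)=Fix(S)$.*

**Lemma 2.5.** *In the setting of Lemma 2.4, let $x\in C$ and $\delta>0$. A point of $C$ within $3\delta$ of $Jx$ can be found by finitely many evaluations of $S$, convex combinations and computations of norms.*

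*Proof.* Put $Gu=u-\frac12(x+Su)$. Then $GJx=0$, and pseudocontractivity gives
$$(1+t/2)\|u-v\|\le\|u-v+t(Gu-Gv)\|,\quad\forall u,v\in C,\ t>0. \tag{3}$$
Letting $t\to\infty$ shows that $\|x-Jx\|\le2\|Gx\|=\|x-Sx\|$.

Set $u_0=x$ and $u_{n+1}=u_n-t_nGu_n\in C$. Here $t_n$ is the largest of $1,\frac12,\frac14,\dots$ for which $e_n=Gu_{n+1}-Gu_n$ has norm at most $\delta$. It exists by continuity. Then
$$u_{n+1}+t_nGu_{n+1}=u_n+t_ne_n. \tag{4}$$
By (3) and (4), $(1+t_n/2)\|u_{n+1}-Jx\|\le\|u_n-Jx\|+t_n\delta$. Therefore
$$\|u_n-Jx\|\le2\delta+\|x-Sx\|\prod_{i<n}(1+t_i/2)^{-1}.$$
We stop when the last term is at most $\delta$. It remains to prove that $\tau_n=\sum_{i<n}t_i\to\infty$.

We use an estimate of Kobayashi's type ([17]): for $m\ge n\ge k$,
$$\|u_m-u_n\|\le(\tau_m-\tau_n)\|Gu_k\|+\delta(\tau_m+\tau_n-2\tau_k). \tag{5}$$
This is clear for $m=n$. For $n=k$, it follows by summing the inequalities
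$$\|u_m-u_k\|\le\|u_{m-1}-u_k\|+t_{m-1}(\|Gu_k\|+\delta),$$
which come from (3) and (4). For $m>n>k$, put $a=t_{m-1}$ and $b=t_{n-1}$. Using (3) with $t=ab/(a+b)$, and then (4), we get
$$(a+b)\|u_m-u_n\|\le b\|u_{m-1}-u_n\|+a\|u_m-u_{n-1}\|+2ab\delta.$$
The right-hand side of (5) satisfies this recursion with equality. So (5) follows by induction on $m+n$.

Suppose that $\{\tau_n\}$ is bounded. Letting $m,n\to\infty$ and then $k\to\infty$ in (5), we see that $u_n$ converges to some $u\in C$. Also $t_n\to0$, so for large $n$ the step $2t_n$ was rejected. But $u_n-2t_nGu_n\to u$, and hence $G(u_n-2t_nGu_n)-Gu_n\to0$. This is a contradiction. □

**Lemma 2.6** ([7, 8])**.** *If $X$ is not superreflexive, there is $\theta>0$ with the following property. For all $n\ge1$ and $\delta\in(0,1]$, there are linearly independent $z_0,\dots,z_n\in B(0,1)$ with $\|z_i-z_{i-1}\|\ge\theta$ such that the linear operators $Q_i$ on their span given by $Q_iz_l=z_{\max\{i,l\}}$ have norm at most $1+\delta$.*

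*Proof.* By the Brunel–Sucheston theorem, some space with a normalized equal-signs-additive basis $\{e_i\}$ is finitely representable in $X$. Its norm is invariant under spreading, and it does not increase when $a_ie_i+a_{i+1}e_{i+1}$ is replaced by $(a_i+a_{i+1})e_i$ in a linear combination. Embed the span of $e_1,\dots,e_{n+1}$ in $X$ by an operator of norm at most $1$ whose inverse has norm at most $1+\delta$. Let $z_l$ be the image of $e_{n+1-l}$, and take $\theta=\|e_1-e_2\|/2$. □

**Lemma 2.7** ([11])**.** *If $X$ is not reflexive, there are a closed subspace $Y$, a power-bounded linear operator $T$ on $Y$ and $x^0\in Y$ such that the averages $\frac1n\sum_{i<n}T^ix^0$ do not converge.*

**Lemma 2.8** ([1, 28])**.** *On $\{g\in L^1[0,1]:0\le g\le1\}$, define*
$$Ag(t)=\begin{cases}\min\{2g(2t),1\},&t\le1/2,\\ \max\{2g(2t-1)-1,0\},&t>1/2.\end{cases}$$
*Then $A$ is an isometric self-mapping that preserves integrals, and its only fixed points are $0$ and $1$.*

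Indeed, $A$ acts on subgraphs as the baker's transformation, which is measure preserving and ergodic.

**Lemma 2.9** ([22], preprint)**.** *Every real reflexive Banach space has the FPP.*

## 3. Main results

We state the algorithm for a nonexpansive $T:C\to C$ and prove its convergence. We then pass to pseudocontractions, to the variation inequality and to the negative results.

*Words* are the formal expressions generated by two rules: $I$ is a word, and if $w,w'$ are words, then so are $\frac12(w+w')$ and $a_lw$ for $l=0,1,2,\dots$. Define a weight by
$$|I|=0,\qquad |\tfrac12(w+w')|=|w|+|w'|,\qquad |a_lw|=2^l+|w|.$$
Fix once and for all a sequence $w_0=I,w_1,w_2,\dots$ that contains every word and satisfies $|w_i|\le2^i$. To obtain one, enumerate the words and insert copies of $I$ while the next word is too heavy. Note that $w_i$ involves only the letters $a_0,\dots,a_i$.

For a list $L=(k_1<\dots<k_i)$ of positive integers, let $W_L:C\to C$ be the mapping obtained from $w_i$ by substituting $T$ for $a_0$ and $R_{k_l}$ for $a_l$. In particular, $W_\emptyset=I$. With $k_0=0$ we have $2^{k_l}\le2^{k_i-i}2^l$. Since $|w_i|\le2^i$, it follows that
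$$W_L\in\mathcal M_{2^{k_i}},\ \text{ and one value of } W_L \text{ costs at most } 2^{k_i} \text{ evaluations of } T. \tag{6}$$

Let $\varepsilon_k\ge0$ be tolerances with $\varepsilon_k\to0$. They are needed only in Theorem 3.2 and may otherwise be taken to be zero.

**Algorithm 3.1.** *Step 1. Choose $x^0\in C$. For every level $j\in\mathbb Z$, set $y_j=x^0$ and $L_j=\emptyset$. Set $k=1$.*

*Step 2. Let $y$ be the common value of $y_j$ for all large $j$. Run Halpern's iteration from $y$ to obtain*
$$x^k=R_ky,\qquad P_k=\{y\}\cup\{TH_sy:0\le s<2^k\}.$$

*Step 3. Put $D_j=\max_{u\in P_k}\|u-y_j\|$. Choose $j_k\in\mathbb Z\cup\{\infty\}$ such that*
$$D_j\le2^{-j}+\varepsilon_k\ \text{ for all } j<j_k,\qquad D_{j_k}>2^{-j_k}\ \text{ if } j_k<\infty. \tag{7}$$

*Step 4. If $j=j_k<\infty$, append $k$ to $L_j$ and set $y_j:=W_{L_j}y_{j-1}$. Then set $L_l:=\emptyset$ and $y_l:=y_j$ for all $l>j$.*

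*Step 5. Increase $k$ by one and go to Step 2.*

We say that level $j_k$ *fails* at iteration $k$. The least $j$ with $D_j>2^{-j}$, or $\infty$ if there is none, always satisfies (7). It is the only choice when $\varepsilon_k=0$.

At all times only finitely many lists are nonempty, and
$$y_j=W_{L_j}y_{j-1}\quad\text{for all } j,\qquad y_j=x^0\quad\text{for all sufficiently negative } j. \tag{8}$$
So each iteration is a finite computation.

Let $\xi_N=x^k$, where $k$ is the number of iterations completed with the first $N$ evaluations of $T$. This is a mean value sequence. When $Fix(T)\ne\emptyset$, we write $d=\operatorname{dist}(x^0,Fix(T))$.

**Proposition 3.1.** *In Step 3 of iteration $k$, for every level $j$,*
$$\|u-z\|\le\|y_j-z\|+2^{k+1}r(z),\quad\forall u\in P_k,\ z\in C. \tag{9}$$
*If $Fix(T)\ne\emptyset$, then no level $j$ with $2^{-j}\ge2d$ ever fails, and*
$$r(x^k)\le8d\,2^{-k},\qquad r(\xi_N)\le\frac{64d}{N}\quad(N\ge1). \tag{10}$$

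*Proof.* The lists are disjoint subsets of $\{1,\dots,k-1\}$. By (6) and (8), $y=Vy_j$ for some $V\in\mathcal M_{2^k}$. So each $u\in P_k$ equals $Wy_j$ for some $W\in\mathcal M_{2^{k+1}}$, and (9) follows from (2).

By (2), all computed points lie in $B(p,\|x^0-p\|)$ for every $p\in Fix(T)$. Their mutual distances are therefore at most $2d$. This gives the claim about failures and, by Lemma 2.2, the first bound in (10). That bound is also true for $k=0$.

By (6), iteration $k$ uses at most $2^{k+1}$ evaluations. If exactly $k$ iterations are complete after $N$ evaluations, then $N<2^{k+3}$. The second bound follows. □

The order $1/N$ cannot be improved, even in Hilbert space ([23]).

**Proposition 3.2.** *Suppose that every nonempty closed convex $T$-invariant subset of $C$ meets $Fix(T)$. Then $j_k\to\infty$.*

*Proof.* By Proposition 3.1, the levels that fail are bounded below. If the claim is false, there is a least level $j$ that fails infinitely often. After the last failure of a lower level, or from the start if there is none, the point $y_{j-1}$ is constant and $L_j$ grows from the empty list through indices $k_1<k_2<\cdots$. Put
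$$v_i=W_{(k_1,\dots,k_i)}y_{j-1},\quad i\ge0.$$

Every word occurs among the $w_i$. Hence the set $\{v_i:i\ge0\}$ is stable under midpoints and under $T$. Its closure is closed, convex and $T$-invariant, so it contains some $p\in Fix(T)$.

Choose $i$ with $\|v_i-p\|\le2^{-j-1}$. In Step 3 of iteration $k_{i+1}$ we have $y_j=v_i$. Then (9) with $z=p$ gives $D_j\le2\|v_i-p\|\le2^{-j}$. So level $j$ does not fail at that iteration, a contradiction. □

**Theorem 3.1.** *Let $X$ be any Banach space and let $T:C\to C$ be nonexpansive. The following are equivalent.*

(i) *Every nonempty closed convex $T$-invariant subset of $C$ contains a fixed point of $T$.*

(ii) *For every $x^0\in C$, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to a fixed point of $T$.*

(iii) *For every $x^0\in C$, some mean value sequence from $x^0$ has a weak cluster point in $Fix(T)$.*

*Proof.* Assume (i) and fix $j$. By Proposition 3.2, $j_k>j$ for all large $k$. From then on $y_j$ is constant. Since $x^k\in\operatorname{conv}P_k$, (7) gives $\|x^k-y_j\|\le2^{-j}+\varepsilon_k$. As $j$ is arbitrary, $\{x^k\}$ is a Cauchy sequence. Its limit is a fixed point by (10). This proves (ii).

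Clearly (ii) implies (iii). A mean value sequence that starts in a closed convex invariant set stays in that set, and so do its weak cluster points. Hence (iii) implies (i). □

For a continuous pseudocontraction $S$, we apply Algorithm 3.1 to the mapping $T=J$ of Lemma 2.4. The *explicit version* stores only $x^0$ and the lists. At iteration $k$ it proceeds as follows.

- It recomputes the points $y_j$ from (8), and then $P_k$ and $x^k$, evaluating $J$ each time to accuracy $2^{-2k-1}$ by Lemma 2.5. Denote the resulting approximations of $x^k$ and $D_j$ by $\hat x^k$ and $\hat D_j$.
- It takes for $j_k$ the least $j$ with $\hat D_j>2^{-j}+2^{1-k}$, or $\infty$ if there is none, and updates the lists as in Step 4.

Each iteration uses finitely many evaluations of $S$, convex combinations and norms.

**Theorem 3.2.** *Suppose that every nonempty bounded closed convex subset of $C$ has the FPP. Let $S:C\to C$ be a continuous pseudocontraction with $Fix(S)\ne\emptyset$. Then, for every $x^0\in C$, the sequence $\{\hat x^k\}$ converges strongly to a fixed point of $S$.*

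*Proof.* Let $p\in Fix(S)=Fix(J)$ and let $K\subset C$ be nonempty, closed, convex and $J$-invariant. For large $\rho$, the set $K\cap B(p,\rho)$ is nonempty, bounded, closed, convex and $J$-invariant. So it contains a fixed point, and $J$ satisfies Theorem 3.1(i).

If each evaluation of $J$ has error at most $\eta$, then a value of $W\in\mathcal M_n$ is computed with error at most $n\eta$. This follows by induction from nonexpansiveness. All points needed at iteration $k$ have the form $Wx^0$ with $W\in\mathcal M_{2^{k+1}}$. Hence
$$\|\hat x^k-x^k\|\le2^{-k},\qquad|\hat D_j-D_j|\le2^{1-k}.$$
The chosen $j_k$ therefore satisfies (7) with $\varepsilon_k=2^{2-k}$. Theorem 3.1 completes the proof. □

We return to nonexpansive mappings. So far only the letter $a_0$ has mattered. The other letters record the time scales at which a level has failed, and they make the number of failures independent of $T$.

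**Proposition 3.3.** *Suppose that $X_{\mathcal U}$ has the FPP and that $\varepsilon_k=0$ for all $k$. There is an integer $M$, depending only on $X$, such that no list ever has more than $M$ entries, whatever $C$, $T$ and $x^0$ are.*

*Proof.* Suppose that, in some run, $L_j=(k_1,\dots,k_m)$ at some time. No level below $j$ fails from iteration $k_1$ to iteration $k_m$, so $y_{j-1}$ is constant during that period. After a translation and a dilation, we may assume that $y_{j-1}=0$ and that the radii at levels $j$ and $j-1$ are $1$ and $2$.

Put $A_0=T$, $n_0=1$, $v_0=0$ and, for $1\le i\le m$,
$$A_i=R_{k_i},\qquad n_i=2^{k_i},\qquad z_i=x^{k_i},\qquad v_i=W_{(k_1,\dots,k_i)}0.$$
At iteration $k_i$, level $j$ fails and level $j-1$ does not. Hence $P_{k_i}\subset B(0,2)$, and some $u_i\in P_{k_i}$ satisfies
$$\|u_i-v_{i-1}\|\ge1. \tag{11}$$
In particular $\|z_l\|\le2$, and $r(z_l)\le16/n_l$ by Lemma 2.2. For $z\in C$ and $s<n_l$, (2) gives
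$$\|z-TH_sz\|\le2\|z-z_l\|+n_lr(z_l)\le2\|z\|+20.$$
A second use of Lemma 2.2 yields $r(A_lz)\le8(\|z\|+10)/n_l$.

For $i\le l$ we have $n_i/n_l\le2^{i-l}$. So (2) and (9) give, for $1\le i\le l\le m$ and $z\in C$,
$$\|A_iz_l-z_l\|\le16\cdot2^{i-l}, \tag{12}$$
$$\|A_iA_lz-A_lz\|\le8(\|z\|+10)\,2^{i-l}, \tag{13}$$
$$\|u_i-A_lz\|\le\|v_{i-1}-A_lz\|+16(\|z\|+10)\,2^{i-l}. \tag{14}$$
Inequality (12) also holds for $i=0$. It implies that $\|A_i0\|\le20$ for all $i$. The indices $k_i$ no longer appear in these bounds.

Now suppose that such a configuration, on a set $C_m$, exists for every $m$. Let $\tilde C\subset X_{\mathcal U}$ be the closure of the set of classes of bounded sequences $(c_m)$ with $c_m\in C_m$. This set is closed and convex.

For fixed $i$, the objects $A_i,z_i,u_i,v_i$ are defined for all large $m$. The points $A_i0,z_i,u_i$ are bounded independently of $m$, and so is $v_i$, since $w_i$ is a fixed word. They induce nonexpansive self-mappings and points of $\tilde C$, which we denote by the same symbols. Relations (11)–(14) now hold with no upper bound on the indices. Also, $v_i$ is still the value at $0$ of the word $w_i$ in $A_0,A_1,\dots$.

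Let $K$ be the closure of $\{v_i:i\ge0\}$ in $\tilde C$. Since every word occurs among the $w_i$, the set $K$ is convex and invariant under every $A_i$. The set
$$\{z\in\tilde C:\limsup_{l\to\infty}\|z-z_l\|\le2\}$$
is closed and convex, contains $0$, and is invariant under every $A_i$ by (12). It therefore contains $K$, and so $K\subset B(0,4)$.

By (13) and Lemma 2.3, there is $p\in K$ with $A_lp\to p$ along a subsequence. Choose $i\ge1$ with $\|v_{i-1}-p\|<1/2$. Put $z=p$ in (14) and pass to the limit along that subsequence. This gives $\|u_i-p\|\le\|v_{i-1}-p\|<1/2$. Hence $\|u_i-v_{i-1}\|<1$, contradicting (11). □

**Theorem 3.3.** *Suppose that $X_{\mathcal U}$ has the FPP. There is $q<\infty$, depending only on $X$, with the following property. For every nonexpansive $T:C\to C$ with a fixed point and every $x^0\in C$, Algorithm 3.1 with $\varepsilon_k=0$ satisfies*
$$\sum_{i\ge1}\|x^{k_i}-x^{k_{i-1}}\|^q\le2\,(16d)^q\quad\text{whenever } 0\le k_0<k_1<\cdots. \tag{15}$$

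*Proof.* We may assume that $d>0$. Take $M$ from Proposition 3.3 and put $q=1+\log_2(M+1)$. Let $h$ be the integer with $2d\le2^{-h}<4d$. No level $j\le h$ fails.

Fix $j>h$. The lengths of $L_{h+1},\dots,L_j$ form a string of digits in $\{0,\dots,M\}$. An iteration with $j_k\le j$ increases this string lexicographically, and other iterations leave it unchanged. So at most $(M+1)^{j-h}$ iterations have $j_k\le j$.

If no such iteration lies in $[k_{i-1},k_i]$, then $x^{k_{i-1}}$ and $x^{k_i}$ belong to the same ball $B(y_j,2^{-j})$. Each iteration lies in at most two of these intervals. Hence at most $2(M+1)^{j-h}$ of the increments in (15) exceed $2^{1-j}$.

All increments are at most $2d\le2^{-h}$. Grouping them into the ranges $(2^{1-j},2^{2-j}]$, we bound the sum in (15) by
$$\sum_{j>h}2(M+1)^{j-h}2^{(2-j)q}=2\cdot2^{(2-h)q}\le2\,(16d)^q.\qquad\square$$

Ultrapowers of uniformly nonsquare spaces are uniformly nonsquare. By [12], Theorems 3.2 and 3.3 thus apply to all such spaces, including all uniformly convex ones, without Lemma 2.9. Next we show that superreflexivity is necessary for (10) and (15) to hold together.

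**Proposition 3.4.** *Suppose that $X$ is not superreflexive, and take $\theta$ from Lemma 2.6. For every positive sequence $\rho_N\to0$ and every $n$, there are a compact convex $C\subset B(0,1)$, an affine nonexpansive $T:C\to C$ and $x^0\in C$ with the following property. Every mean value sequence from $x^0$ with $r(\xi_N)\le\rho_N$ for all $N\ge1$ satisfies*
$$\|\xi_{N_i}-\xi_{N_{i-1}}\|\ge\theta/8,\quad i=1,\dots,n,$$
*for some $N_0<\dots<N_n$.*

*Proof.* Put $\lambda_0=1$ and $N_0=0$. For $i=1,\dots,n$, choose $\lambda_i\in(0,\lambda_{i-1})$ with $N_{i-1}\lambda_i\le1/4$, and then $N_i>N_{i-1}$ with $\rho_{N_i}\le\theta\lambda_i/16$. Apply Lemma 2.6 with $\delta=\lambda_n$, and set
$$C=\operatorname{conv}\{z_0,\dots,z_n\},\qquad x^0=z_0,\qquad Tx=\sum_{i<n}(\lambda_i-\lambda_{i+1})Q_ix+\lambda_nz_n.$$
Then $T$ maps $C$ into $C$, with Lipschitz constant at most $(1-\lambda_n)(1+\lambda_n)<1$.

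Let $c_i(x)$ be the sum of the coefficients of $z_0,\dots,z_{i-1}$ in $x$. Since $(Q_i-Q_{i-1})x=c_i(x)(z_i-z_{i-1})$, the functional $c_i$ has norm at most $4/\theta$. Moreover, $c_i(x^0)=1$ and $c_i(Tx)=(1-\lambda_i)c_i(x)$.

By induction, $c_i\ge(1-\lambda_i)^N$ on $K_N$. Hence $c_i(\xi_{N_{i-1}})\ge3/4$. On the other hand,
$$\lambda_ic_i(\xi_{N_i})=c_i(\xi_{N_i}-T\xi_{N_i})\le4\rho_{N_i}/\theta\le\lambda_i/4.$$
So $c_i$ drops by at least $1/2$ between the two points, and the claim follows. □

**Theorem 3.4.** *Granting Lemma 2.9, the following statements hold.*

(i) *If $X$ is reflexive, the explicit version of Algorithm 3.1 converges strongly to a fixed point for every $C$, every $x^0\in C$ and every continuous pseudocontraction $S:C\to C$ with a fixed point.*

(ii) *If $X$ is not reflexive, then for some equivalent norm there are $C$, a nonexpansive $T:C\to C$ with a fixed point and $x^0\in C$ such that no mean value sequence from $x^0$ has a weak cluster point in $Fix(T)$.*

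(iii) *$X$ is superreflexive if and only if there are $q,c\in[1,\infty)$ and a positive sequence $\rho_N\to0$ with the following property. For every $C$, every nonexpansive $T:C\to C$ with a fixed point and every $x^0\in C$, some mean value sequence from $x^0$ satisfies*
$$r(\xi_N)\le\rho_Nd\quad(N\ge1),\qquad\sup_{N_0<N_1<\cdots}\ \sum_{i\ge1}\|\xi_{N_i}-\xi_{N_{i-1}}\|^q\le c\,d^q.$$
*In that case Algorithm 3.1 provides such a sequence, with $\rho_N=64/N$.*

*Proof.* Part (i) follows from Lemma 2.9 and Theorem 3.2.

For (ii), take $Y$, $T$ and $x^0$ from Lemma 2.7, and let $C=Y$. The norm $\|y\|'=\sup_{n\ge0}\|T^ny\|$ on $Y$ extends to an equivalent norm on $X$. In this norm $T$ is nonexpansive, and $T0=0$.

Every mean value sequence from $x^0$ lies in the closed convex hull of the orbit of $x^0$. Suppose that this hull contains a fixed point $p$, and write $E_n=\frac1n\sum_{i<n}T^i$. For a convex combination $y$ of orbit points, $E_n(y-x^0)\to0$ and $\|E_ny-p\|'\le\|y-p\|'$. Since $y$ can be taken arbitrarily close to $p$, we get $E_nx^0\to p$. This contradicts the choice of $x^0$.

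For (iii), if $X$ is superreflexive, then $X_{\mathcal U}$ has the FPP by Lemma 2.9, and (10) and (15) apply. If $X$ is not superreflexive, apply Proposition 3.4 to the sequence $2\rho_N$. There $d\le2$, so the stated property would give $n(\theta/8)^q\le c\,2^q$ for every $n$. This is impossible. □

In [31] the limit is the metric projection of the initial point. In a Banach space the natural substitute is a nonexpansive retraction. Bruck ([5]) obtained such retractions from Zorn's lemma. Our algorithm produces one as a strong limit.

**Corollary 3.1.** *Grant Lemma 2.9. Let $X$ be reflexive, let $C$ be separable, and let $T:C\to C$ be nonexpansive with a fixed point. Then there are $V_k\in\mathcal M_{2^{k+1}}$ that converge pointwise in norm to a nonexpansive retraction of $C$ onto $Fix(T)$.*

*Proof.* After a translation, $T0=0$. Let $\{c_i\}$ be dense in $C$, and choose $\alpha_i>0$ with $\sum\alpha_i\|c_i\|^2<\infty$. The space of sequences in $X$ with finite norm $(\sum\alpha_i\|x_i\|^2)^{1/2}$ is reflexive. Let $T$ act coordinatewise on its closed convex subset of sequences with all entries in $C$, and run Algorithm 3.1 from $(c_i)$.

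The $k$-th iterate is $(V_kc_i)_i$ for a single $V_k\in\mathcal M_{2^{k+1}}$. Condition (i) of Theorem 3.1 holds as in the proof of Theorem 3.2, so $V_kc_i$ converges to a fixed point for each $i$. The $V_k$ are nonexpansive and fix $Fix(T)$ pointwise. The claim follows by density. □

Finally, we consider methods that are not restricted to convex combinations. A *deterministic black-box method* on $C$ chooses its $N$-th query $v_N\in C$ as an arbitrary function of $Tv_1,\dots,Tv_{N-1}$. It chooses its output $\xi_N\in C$ as an arbitrary function of $Tv_1,\dots,Tv_N$. These functions may depend on $X$, on $C$ and, where present, on $f$. We use a resisting oracle in the sense of [21].

Let $\Delta$ be the set of nonnegative sequences $\delta=(\delta_n)_{n\ge1}$ with $\sum\delta_n\le1$. For real $s$, put $m_n(s)=s$ if $n$ is odd and $m_n(s)=1-s$ if $n$ is even.

**Proposition 3.5.** *Let $K$ be a closed convex subset of a Banach space $Y$, let $Z\subset K$, and let $\ell\in Y^*$. Let $F_\delta:K\to K$, $\delta\in\Delta$, be nonexpansive mappings such that:*

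(a) *$\|F_\delta x-F_{\delta'}x\|\le\|\delta-\delta'\|_1$ for all $x\in K$;*

(b) *if $j\ge1$ and $\delta_n>0$ exactly for $n\le j$, then $Fix(F_\delta)\cap Z$ is nonempty and $m_j\circ\ell$ vanishes on it;*

(c) *if all $\delta_n$ are positive, then $Fix(F_\delta)\cap Z\ne\emptyset$.*

*Let $C=K\times[0,1]\subset Y\oplus_1\mathbb R$, and put $\Omega(T)=Fix(T)\cap(Z\times[0,1])$. Then for every deterministic black-box method there is a nonexpansive $T:C\to C$ with $\Omega(T)\ne\emptyset$ for which the outputs do not converge weakly to a point of $\Omega(T)$.*

*Proof.* Consider nondegenerate closed intervals $I_0=[0,1]\supset I_1\supset\cdots$, each contained in the middle third of its predecessor. Their common point $b$ is interior to all of them.

Define $\sigma:[0,1]\to[0,1]$ as follows. At both endpoints of $I_N$ it equals the midpoint of $I_N$. It is affine on the closure of each component of $I_N\setminus I_{N+1}$, and $\sigma(b)=b$. Consecutive midpoints differ by at most $|I_N|/6$, while these components have length at least $|I_N|/3$. So $\sigma$ is $\frac12$-Lipschitz.

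Given a finite or infinite increasing sequence $\nu=(n_1,n_2,\dots)$ of positive integers, put
$$\delta_j(t)=2^{-j-1}\operatorname{dist}(t,\mathbb R\setminus I_{n_j}),\qquad T(x,t)=(F_{\delta(t)}x,\sigma(t)),$$
with $\delta_j=0$ if $n_j$ is undefined. By (a), $T$ is nonexpansive. We have $Fix(T)=Fix(F_{\delta(b)})\times\{b\}$, and $\delta_j(b)>0$ exactly when $n_j$ is defined. If $t\notin I_N$, then $T(x,t)$ depends only on $I_0,\dots,I_N$ and on the entries $n_j<N$.

We may therefore choose the intervals while the method runs. When its $N$-th query is $(x,t)$, choose $I_N$ by a fixed rule so that $t\notin I_N$, and return the value just described. This defines a mapping $T_\nu$ consistent with all answers. The first $N$ answers depend only on the entries of $\nu$ below $N$.

Suppose that the method succeeds on every $T$ with $\Omega(T)\ne\emptyset$. Regard $\ell$ as a functional of the first component, and put $n_1=1$. Given $n_1,\dots,n_j$, property (b) provides $n_{j+1}>n_j$ such that the run on $T_{(n_1,\dots,n_j)}$ satisfies
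$$|m_j(\ell(\xi_{n_{j+1}}))|<1/4.$$
For the resulting infinite sequence $\nu$, the run on $T_\nu$ has the same output $\xi_{n_{j+1}}$ for every $j$. Thus $\ell(\xi_N)$ is infinitely often below $1/4$ and infinitely often above $3/4$. But $\Omega(T_\nu)\neq\emptyset$ by (c), a contradiction. □

**Theorem 3.5.** (i) *There is a weakly compact convex set $C\subset L^1[0,1]$ on which no deterministic black-box method converges, even weakly, to a fixed point of every nonexpansive $T:C\to C$ that has one.*

(ii) *There are a space $X$ isomorphic to $\ell^2$, a bounded closed convex $C\subset X$ and $\pi\in X^*$ with the following property. For the monotone, jointly weakly continuous bifunction $f(x,y)=\pi(y-x)$, no deterministic black-box method converges, even weakly, to a point of $Sol(f,C)\cap Fix(T)$ for every nonexpansive $T:C\to C$ for which this set is nonempty.*

*Proof.* (i) Let $Y$ be the space of sequences $g=(g_n)_{n\ge1}$ in $L^1[0,1]$ with finite norm $\sum2^{-n}\|g_n\|_1$. Put $\ell(g)=2\int g_1$ and
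$$Z=K=\Big\{g:\ 0\le g_n\le1\ \text{ and }\int g_n=\tfrac12m_n(\ell(g))\ \text{ for all } n\Big\}.$$
Then $\ell(K)=[0,1]$. The space $Y\oplus_1\mathbb R$ embeds isometrically in $L^1[0,1]$ in such a way that $K\times[0,1]$ is order bounded. This closed convex set is therefore weakly compact.

With $A$ as in Lemma 2.8, define
$$(F_\delta g)_n=(1-\delta_n-\delta_{n+1})g_n+\delta_nAg_n+\delta_{n+1}\int g_n.$$
This mapping is nonexpansive, preserves $K$ and satisfies (a). On the functions $0\le g_n\le1$ with a prescribed integral in $[0,\frac12]$, its $n$-th coordinate behaves in one of three ways.

- If $\delta_{n+1}>0$, it is a strict contraction and has a fixed point.
- If $\delta_n=\delta_{n+1}=0$, it is the identity.
- If $\delta_n>0=\delta_{n+1}$, then by Lemma 2.8 it has a fixed point exactly when the prescribed integral is $0$.

This proves (b) and (c), and Proposition 3.5 applies.

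(ii) Let $H$ be the Hilbert space of square summable sequences $x=(s,x_1,x_2,\dots)$ with $s\in\mathbb R$ and $x_n\in\ell^2$. Let $Y=H\oplus_\infty\mathbb R$ and
$$K=\{(x,\tau):\ s,\tau\in[0,1],\ \|x_n\|\le2^{-n}\text{ for all }n\}.$$
Put $Z=\{(x,\tau)\in K:\tau=0\}$ and $\ell(x,\tau)=s$.

With $\{e_m\}$ the standard basis of $\ell^2$, the function
$$\psi_n(v)=\inf_{m\ge1}\big(\|v-2^{-n}e_m\|+1/m\big)$$
is $1$-Lipschitz and strictly positive, and its infimum over $B(0,2^{-n})$ is $0$. Define $F_\delta(x,\tau)=(x,\varphi_\delta(x))$, where
$$\varphi_\delta(x)=\sum_{n\ge1}2^{-n}\min\big\{\delta_n,\ m_n(s),\ \max\{\psi_n(x_n)-\delta_{n+1},0\}\big\}.$$
Then $F_\delta$ is a nonexpansive self-mapping of $K$ satisfying (a). Its fixed points in $Z$ correspond to the zeros of $\varphi_\delta$.

If $\delta_{n+1}>0$, the $n$-th term vanishes for a suitable $x_n$. If $\delta_n=0$, it vanishes identically. If $\delta_n>0=\delta_{n+1}$, it vanishes exactly when $m_n(s)=0$. So (b) and (c) hold.

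Take $X=Y\oplus_1\mathbb R$ and $C=K\times[0,1]$, and let $\pi$ be the coordinate $\tau$. Then $Sol(f,C)=Z\times[0,1]$, and Proposition 3.5 applies. □

## 4. Conclusion

The fixed point property alone is enough to approximate, in norm, a fixed point of any continuous pseudocontractive self-mapping that has one. With the existence theorem of [22], this solves problem (1) in every reflexive space. For nonexpansive mappings it also gives a uniform variation inequality in every superreflexive space. The common solution problem of [31] behaves differently: it has no deterministic black-box solution in a certain space isomorphic to $\ell^2$.

Algorithm 3.1 searches through all words, and we make no claim about its practical speed beyond (10). The exponent $q$ comes from a compactness argument and is not explicit. We leave open the best exponent for a given space.
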